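# The extension complexity of matrices with lexicographically-ordered rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $m\times n$ matrices with entries in $\{0,\dots,u\}$ whose rows are in strict or in weak lexicographic order. For $u=1$, their convex hulls are the full orbitopes. The published extended formulations have size $\mathcal O(m^3n)$, or $\mathcal O(um^3n)$ when $1<u<m-1$. We prove that every linear extended formulation has $\Omega(m^2n)$ inequalities, provided that $m\ge 10$ and $n\ge 5\lceil\log_{u+1}m\rceil+5$. We also give formulations with $\mathcal O(m^2n\log^2m)$ inequalities for every $u$, and with $\mathcal O(m^2n\log m)$ inequalities when $u$ is bounded or $u\ge 4m$. In the stated range, this determines the extension complexity up to logarithmic factors.

## 1 Introduction

Suppose that an integer program selects $m$ vectors $x_1,\dots,x_m\in\{0,\dots,u\}^n$, where $u\ge 1$. We regard them as the rows of a matrix $x$, with entry $x_i^t$ in row $i$ and column $t$. Write $x_i\prec x_j$ if the two rows differ and $x_i$ is smaller in the first column where they do.

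The constraints $x_1\prec\dots\prec x_m$ force the rows to be distinct, and so offer an alternative to the all-different systems of [11]. The constraints $x_1\preceq\dots\preceq x_m$ keep exactly one matrix from each orbit under row permutations. Let $L^u_{m,n}$ and $W^u_{m,n}$ be the sets of matrices satisfying the strict and the weak constraints, respectively. For a finite set $S$, the extension complexity $\operatorname{xc}(S)$ is the least number of inequalities in a linear extended formulation of $\operatorname{conv}(S)$.

Some lexicographic constraints have formulations whose size is linear in the dimension. A single vector between two fixed lexicographic bounds needs $\mathcal O(n)$ inequalities [7, 3]. The packing and partitioning orbitopes of [10], where the matrix is binary and has at most one 1 per column, have extended formulations of size $\mathcal O(mn)$ [4].

Without the restriction on columns, the case $u=1$ gives the full orbitope. This name refers to the weak order in [10] and to the strict order in [2], and our results cover both. Extended formulations of size $\mathcal O(m^3n)$ are due to Loos [12] and to Kaibel and Loos [8].

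For general integer entries, Angulo [2] proved that $\operatorname{xc}(L^u_{m,n})$ is $\mathcal O(m^3n)$ if $u\ge m-1$ and $\mathcal O(um^3n)$ if $1<u<m-1$. His formulations come from dynamic programs, through the framework of [13]. We are not aware of an earlier lower bound that is superlinear in the dimension, for any $u$.

In this work, we show that formulations of linear size do not exist, and that the right exponent of $m$ is two. Our main result is the lower bound.

**Theorem 1.** *Let $m\ge 10$, $u\ge1$, $d:=\lceil\log_{u+1}m\rceil$ and $n\ge 4d+5$. If $X$ is $L^u_{m,n}$ or $W^u_{m,n}$, then*
$$\operatorname{xc}(X)\ \ge\ \frac{m^2(n-4d-4)}{40}.$$
*In particular, $\operatorname{xc}(X)\ge m^2n/200$ if $n\ge 5d+5$.*

Note that $d$ columns are already needed for $m$ distinct rows to exist. For $u\ge m-1$, the theorem applies from nine columns on. The next result shows that the bound is nearly attained.

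**Theorem 2.** *Let $m\ge2$ and $u,n\ge 1$. If $X$ is $L^u_{m,n}$ or $W^u_{m,n}$ and is nonempty, then*
$$\operatorname{xc}(X)=\mathcal O\big(m^2n\log m\,\log(u+1)\big).$$
*If $u\ge 4m$, then $\operatorname{xc}(X)=\mathcal O(m^2n\log m)$. Hence $\operatorname{xc}(X)=\mathcal O(m^2n\log^2m)$ for all $u$. The implied constants are absolute.*

**Remark 3.** *For $n\ge 5d+5$, the two bounds differ by a factor $\mathcal O(\log m)$ for full orbitopes and $\mathcal O(\log^2m)$ in general. We do not close this gap.*

Both proofs use the factorization theorem of Yannakakis [16] (see also [5]), in the following form. Let $S$ be a finite set with at least two points. Then $\operatorname{xc}(S)$ is the least size of a family of nonnegative functions on $S$ such that every affine function with minimum 0 over $S$ is, on $S$, a nonnegative combination of the family.

For Theorem 1, we construct a face that carries a large fooling set in the sense of [5]. For Theorem 2, we observe that a dynamic program similar to that of [2] computes min-plus products of Monge matrices. Such products can be computed in quadratic time [1], and we prove a polyhedral counterpart of this speedup.

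Throughout, $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise, $y_+:=\max\{y,0\}$, and $\mathbf 1$ is an all-ones vector.

## 2 Properties of faces and vertices

A *face* of a finite set $S$ is the set of points of $S$ lying in a face of $\operatorname{conv}(S)$. We obtain faces by requiring valid inequalities to be tight. Extension complexity does not increase when we pass to a nonempty face or to an affine image.

Two kinds of conditions define faces of $W^u_{m,n}$. The first fixes an entry to $0$ or to $u$. The second requires two rows to agree in their first $t$ entries. Indeed, these entries, read as a number in base $u+1$, give a linear function of the row that is nondecreasing from top to bottom.

We can therefore move between the strict and the weak order.

**Proposition 4.** *(i) If $(u+1)^d\ge m$ and $n>d$, then $\operatorname{xc}(W^u_{m,n-d})\le\operatorname{xc}(L^u_{m,n})$. (ii) If $L^u_{m,n}\neq\varnothing$, then $\operatorname{xc}(L^u_{m,n})\le\operatorname{xc}(W^u_{2m,n+1})$.*

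*Proof.* Deleting the last $d$ columns maps $L^u_{m,n}$ into $W^u_{m,n-d}$. The map is onto, since we can append the digits of $i-1$ to row $i$. This gives (i).

For (ii), take the face of $W^u_{2m,n+1}$ where the last column is $(0,u,0,u,\dots,0,u)^\top$ and, for each $i$, rows $2i-1$ and $2i$ agree in their first $n$ entries. Call these entries $x_i$. The remaining order constraints read $(x_i,u)\preceq(x_{i+1},0)$, which is equivalent to $x_i\prec x_{i+1}$. □

We also need the weak-order version of the description of vertices in [2, Section 2]. The perturbation argument is the one used there.

**Proposition 5.** *Let $x$ be a vertex of $\operatorname{conv}(W^u_{m,n})$.*

*(i) The values in $\{0,\dots,u\}$ that do not occur in the first column of $x$ form an interval, possibly empty.*

*(ii) Suppose that $n\ge2$ and that a value occurs in the first column in exactly $m'\ge1$ rows. These rows, without their first entry, form a vertex of $\operatorname{conv}(W^u_{m',n-1})$.*

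*Proof.* If (i) fails, some run of consecutive values that occur has a missing value on each side. Shifting all first-column entries in this run by $+1$ or by $-1$ gives two matrices of $W^u_{m,n}$ with midpoint $x$, a contradiction.

For (ii), the submatrix can be replaced by any element of $W^u_{m',n-1}$ without leaving $W^u_{m,n}$. If it were a convex combination of other such elements, $x$ would not be a vertex. □

## 3 The lower bound

We derive Theorem 1 from the following statement.

**Theorem 6.** *Let $K,M,T,d,u$ be positive integers with $K<(u+1)^d$. For $m=5K+M+1$ and $n=3d+T+4$,*
$$\operatorname{xc}(W^u_{m,n})\ \ge\ KT(M+1).$$

The proof rests on a face whose points carry two parameters that can be chosen independently.

**Proposition 7.** *Under the assumptions of Theorem 6, there are a face $S$ of $W^u_{m,n}$ and a map $x\mapsto(k(x),i(x))$ from $S$ onto $\{1,\dots,KT\}\times\{0,\dots,M\}$ such that, for all $k$ and $i$, the functions*
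$$[k(x)=k],\qquad [i(x)=i],\qquad k(x)\,[i(x)=i]$$
*agree on $S$ with affine functions of $x$.*

*Proof.* Divide the columns, from left to right, into eight *fields*
$$e,\ e',\ r,\ w,\ p,\ a,\ b,\ z\qquad\text{of widths}\qquad 1,\ 1,\ d,\ 1,\ T,\ d,\ d,\ 1.$$
We read each field as a number in base $u+1$ and write, for instance, $r(R)$ for the value of field $r$ in row $R$. These values are linear in $x$, and the order of the rows is the lexicographic order of their 8-tuples of values. The largest value of $r$, $a$ and $b$ is $U:=(u+1)^d-1\ge K$. The largest value of $p$ is $P:=(u+1)^T-1$.

Name the rows, from top to bottom,
$$R_0;\quad A_K,A'_K,\dots,A_1,A'_1;\quad C_1,\dots,C_M;\quad D_1,B_1,B'_1,\dots,D_K,B_K,B'_K.$$
Below, $g$ ranges over $\{1,\dots,K\}$ and $h$ over $\{1,\dots,M\}$.

We pass to a face four times. The first step turns the rows $A_g,A'_g$ and the rows $B_g,B'_g$ into two counters. The second makes both counters run for the same number $s$ of steps. The third lets $p$ increase exactly once between them, at an arbitrary position. The fourth records $s$ in the rows $C_h$ above that position.

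*Step 1.* Impose the following conditions, all of the two kinds described in Section 2:

- $(e,e')=(0,u)$ in $R_0$, and $e'=0$ in $B'_K$;
- $A_1$ and $B'_K$ agree in $e$ and $e'$;
- $w=u$ in every row other than $R_0,D_1,\dots,D_K$;
- $A_g$ and $A'_g$ agree in $e,e',r,w,p$, with $b(A_g)=U$ and $b(A'_g)=0$;
- $B_g$ and $B'_g$ agree in $e,e',r,w,p$, with $a(B_g)=a(B'_g)=0$, $z(B_g)=u$ and $z(B'_g)=0$.

The first condition implies $e(B'_K)\ge1$. Let $S_1$ be the face on which, in addition, $e(B'_K)=1$.

On $S_1$, every row begins with $(0,u)$ or $(1,0)$. The first row that begins with $(1,0)$ is $A_s$ for some $s\in\{1,\dots,K\}$. Thus $e(A_g)=[g\le s]$. Since $b$ decreases from $A_g$ to $A'_g$ and $z$ decreases from $B_g$ to $B'_g$, the order of the rows forces
$$a(A'_g)\ge a(A_g)+1,\qquad b(B'_g)\ge b(B_g)+1. \tag{1}$$

*Step 2.* For $x\in S_1$, let $\delta_g:=1-w(D_g)/u\in[0,1]$, and let $\rho$ be the number of indices $g$ with $\delta_g>0$.

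The field $r$ is nondecreasing from $A_s$ on. If $\delta_g>0$, then $w$ is smaller in $D_g$ than in the preceding row, so $r$ increases strictly at $D_g$. Hence $r(A_g)\le U-\rho$ for $g\le s$. Consider the affine function
$$\Phi:=2\sum_g\big(U-r(A_g)\big)-\sum_g(2g-1)\delta_g+\sum_g(2K-2g+1)\big(1-e(A_g)\big).$$
The first sum is at least $s\rho$. The second is at most the sum of the $\rho$ largest numbers $2g-1$, which is $2K\rho-\rho^2$. The third equals $(K-s)^2$. Therefore
$$\Phi\ \ge\ 2s\rho-2K\rho+\rho^2+(K-s)^2=(\rho+s-K)^2\ \ge\ 0. \tag{2}$$

Let $S_2$ be the face of $S_1$ where $\Phi=0$. There all these estimates are tight. So $\rho=K-s$, we have $\delta_g=[g>s]$, and $r(A_s)=U-\rho$.

Now $r$ increases at each of the $\rho$ rows $D_{s+1},\dots,D_K$ and cannot exceed $U$. It is therefore constant from $A_s$ to $B'_s$. All these rows also have $w=u$. Consequently,
$$\text{the rows from }A_s\text{ to }B'_s\text{ agree in }e,e',r,w. \tag{3}$$

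*Step 3.* Let $x\in S_2$. By (3), $p$ is nondecreasing from $A_s$ to $B'_s$. By (1), $a(A'_1)>0=a(B_1)$, so $p(A'_1)<p(B_1)$. Thus $p(B_g)-p(A_g)\ge1$ for $g\le s$. For $g>s$, this difference is trivially at least $-P$. Both cases are expressed by the valid inequality
$$p(B_g)-p(A_g)\ \ge\ (P+1)\,e(A_g)-P. \tag{4}$$

Let $S_3$ be the face of $S_2$ where (4) is tight for all $g$, and put $\pi:=p(A_s)$. On $S_3$, we have $p=\pi$ from $A_s$ to $A'_1$ and $p=\pi+1$ from $B_1$ to $B'_s$. For $g>s$, we have $p(A_g)=P$ and $p(B_g)=0$. Moreover, there is a unique $i=i(x)\in\{0,\dots,M\}$ such that
$$p(C_h)=\pi\ \text{ for }h\le i,\qquad p(C_h)=\pi+1\ \text{ for }h>i.$$

*Step 4.* Let $x\in S_3$. If $h\le i$, the rows from $A_s$ to $C_h$ agree in all fields up to $p$. Then $a$ is nondecreasing along them, and (1) gives $a(C_h)\ge s$.

If $h>i$, the rows from $C_h$ to $B'_s$ agree in all fields up to $p$. Since $a(B'_s)=0$, they all have $a=0$. Then $b$ is nondecreasing along them, and (1) gives $b(C_h)\le U-s$.

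In either case,
$$a(C_h)+U-b(C_h)\ \ge\ s=\sum_g e(A_g). \tag{5}$$
Let $S$ be the face of $S_3$ where (5) is tight for all $h$. On $S$,
$$a(C_h)=s\,[h\le i]. \tag{6}$$

*The affine functions.* For $x\in S$, let $t\in\{1,\dots,T\}$ be the first digit in which $\pi$ and $\pi+1$ differ, and define
$$k(x):=s+K(t-1).$$
The digit vector of $\pi+1$ minus that of $\pi$ is $\Delta_t:=(0,\dots,0,1,-u,\dots,-u)$, with the 1 in position $t$. Let $\mathbf p(R)\in\mathbb R^T$ be the digit vector of field $p$ in row $R$. By Step 3,
$$\mathbf p(B_g)-\mathbf p(A_g)+u\big(1-e(A_g)\big)\mathbf 1=[g\le s]\,\Delta_t,\qquad \mathbf p(B_1)-\mathbf p(C_h)=[h\le i]\,\Delta_t.$$
The vectors $\Delta_1,\dots,\Delta_T$ form a basis of $\mathbb R^T$. Taking coordinates in this basis shows that $[g\le s][t=\tau]$ and $[h\le i][t=\tau]$ are affine on $S$, for all $g,h,\tau$.

Differences in $g$ give the indicator of each pair $(s,t)$. So every function of $k(x)$ is affine on $S$. Sums over $\tau$, together with (6), show that $[h\le i]$ and $k(x)[h\le i]$ are affine. This remains true for $h=0$ and $h=M+1$. Differences in $h$ now give the other two families in the statement.

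*Surjectivity.* Given $s$, $t$ and $i$, take $\pi:=(u+1)^{T-t}-1$ and the following matrix.

| Row | $e,e'$ | $r$ | $w$ | $p$ | $a$ | $b$ | $z$ |
|---|---|---|---|---|---|---|---|
| $R_0$ | $0,u$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $A_g$, $g>s$ | $0,u$ | $U$ | $u$ | $P$ | $K-g$ | $U$ | $0$ |
| $A'_g$, $g>s$ | $0,u$ | $U$ | $u$ | $P$ | $K-g+1$ | $0$ | $0$ |
| $A_g$, $g\le s$ | $1,0$ | $U-K+s$ | $u$ | $\pi$ | $s-g$ | $U$ | $0$ |
| $A'_g$, $g\le s$ | $1,0$ | $U-K+s$ | $u$ | $\pi$ | $s-g+1$ | $0$ | $0$ |
| $C_h$, $h\le i$ | $1,0$ | $U-K+s$ | $u$ | $\pi$ | $s$ | $U$ | $0$ |
| $C_h$, $h>i$ | $1,0$ | $U-K+s$ | $u$ | $\pi+1$ | $0$ | $U-s$ | $0$ |
| $D_g$ and $B_g$, $g\le s$ | $1,0$ | $U-K+s$ | $u$ | $\pi+1$ | $0$ | $U-s+g-1$ | $u$ |
| $B'_g$, $g\le s$ | $1,0$ | $U-K+s$ | $u$ | $\pi+1$ | $0$ | $U-s+g$ | $0$ |
| $D_g$, $g>s$ | $1,0$ | $U-K+g$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $B_g$, $g>s$ | $1,0$ | $U-K+g$ | $u$ | $0$ | $0$ | $0$ | $u$ |
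| $B'_g$, $g>s$ | $1,0$ | $U-K+g$ | $u$ | $0$ | $0$ | $1$ | $0$ |

All values are in range because $K\le U$. Comparing consecutive rows, in the order in which they were named, shows that the matrix lies in $W^u_{m,n}$. It satisfies the conditions of Step 1, it is tight in (4) and (5), and
$$\Phi=2s(K-s)-(K^2-s^2)+(K-s)^2=0.$$
So it belongs to $S$ and has the prescribed parameters. □

*Proof of Theorem 6.* Let $S$ be as in Proposition 7. For each pair $(k,i)$, choose $x^{k,i}\in S$ with these parameters, and define
$$F_{k,i}(x):=\big(k(x)-k-1\big)_++\big(k+1-k(x)\big)\,[i(x)=i].$$
This function is affine on $S$. Its values are
$$F_{k,i}(x)=\begin{cases}\big(k+1-k(x)\big)_+&\text{if }i(x)=i,\\ \big(k(x)-k-1\big)_+&\text{if }i(x)\neq i.\end{cases}$$
Hence it has minimum 0 over $S$, and $F_{k,i}(x^{k,i})=1$.

Take distinct pairs $(k,i)$ and $(k',i')$ with $k\le k'$. If $i=i'$, then $k<k'$ and $F_{k,i}(x^{k',i'})=0$. If $i\neq i'$, then $F_{k',i'}(x^{k,i})=0$. So
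$$F_{k,i}(x^{k',i'})\,F_{k',i'}(x^{k,i})=0. \tag{7}$$

By the factorization theorem, all $F_{k,i}$ are nonnegative combinations of one family of $\operatorname{xc}(S)$ nonnegative functions. For each $(k,i)$, choose a member that has a positive coefficient in $F_{k,i}$ and is positive at $x^{k,i}$. This member vanishes wherever $F_{k,i}$ does. By (7), distinct pairs receive distinct members. Thus
$$\operatorname{xc}(W^u_{m,n})\ge\operatorname{xc}(S)\ge KT(M+1).\qquad\square$$

*Proof of Theorem 1.* Take $K:=\lfloor m/10\rfloor$ and $M:=m-5K-1$. Then $m/20\le K<(u+1)^d$ and $M+1\ge m/2$.

For $W^u_{m,n}$, apply Theorem 6 with $T=n-3d-4$. For $L^u_{m,n}$, apply it to $W^u_{m,n-d}$ with $T=n-4d-4$, and use Proposition 4(i). Finally, $n\ge5d+5$ implies $n-4d-4\ge n/5$. □

**Remark 8.** *For $u\ge m-1$ and $n=9$, the bound is quadratic in the dimension. This is the largest order that a fooling set can give [5, Lemma 5.7]. Fooling-set matrices of size quadratic in their rank were constructed by other means in [6].*

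**Remark 9.** *Theorem 6 also applies to few columns. Let $u=1$, $n\ge8$ and $m\ge10\cdot2^{n/3}$. Taking $d=\lfloor(n-5)/3\rfloor$ and $K=2^d-1$ gives $\operatorname{xc}(W^1_{m,n})=\Omega(m2^{n/3})$. The elements of $W^1_{m,n}$ correspond to monotone paths in an $(m+1)\times2^n$ grid, which yields a flow formulation of size $\mathcal O(m2^n)$. So a size bound linear in $m$ is possible, but only with a coefficient exponential in $n$.*

## 4 Products of Monge matrices

In this section, matrices are real and indexed by $I:=\{0,\dots,m\}$, where $m\ge1$. A matrix $G$ is *Monge* if
$$G(i,l)+G(i',l')\le G(i,l')+G(i',l)\qquad\text{for }i\le i',\ l\le l'.$$
The min-plus product is $(G\otimes H)(i,j):=\min_l\{G(i,l)+H(l,j)\}$. It is well known that $G\otimes H$ is Monge if $G$ and $H$ are; see [15]. The *slack* of the pair $G,H$ is the function
$$(i,l,j)\mapsto G(i,l)+H(l,j)-(G\otimes H)(i,j).$$

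**Theorem 10.** *There is a family $\mathcal B$ of at most $288\,m^2\log_2(2m)$ functions $I^3\to\{0,1\}$ such that the slack of every pair of Monge matrices is a nonnegative combination of $\mathcal B$.*

We first reduce all slacks to functions of one shape. For $q\in(\mathbb Z+\frac12)^3$ and $y\in\mathbb Z^3$, let
$$\kappa_q(y):=[\text{the three entries of }y-q\text{ have the same sign}].$$
We identify $(i,l,j)\in I^3$ with the point $y=(i,m-l,j)$. The next proof uses the min-plus residual; compare [14], where this operation is studied for submodular functions.

**Proposition 11.** *The slack of a pair of Monge matrices is the sum of a nonnegative function of $(i,l)$ and a nonnegative combination of functions $\kappa_q$ with $q\in[-\frac12,m+\frac12]^3$.*

*Proof.* Let $D:=G\otimes H$ and
$$G'(i,l):=\max_j\{D(i,j)-H(l,j)\}.$$
Then $G'\le G$ and $G'(i,l)+H(l,j)\ge D(i,j)$, so $G'\otimes H=D$. The slack of $G,H$ is thus $G-G'\ge 0$ plus the slack of $G',H$. We decompose the latter.

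First, $G'$ is Monge. Let $i\le i'$ and $l\le l'$, and let $j$ and $j'$ attain $G'(i,l)$ and $G'(i',l')$. If $j\le j'$, the Monge property of $D$ gives
$$G'(i,l)+G'(i',l')\le\big(D(i,j')-H(l',j')\big)+\big(D(i',j)-H(l,j)\big).$$
If $j>j'$, that of $H$ gives
$$G'(i,l)+G'(i',l')\le\big(D(i,j)-H(l',j)\big)+\big(D(i',j')-H(l,j')\big).$$
Both right-hand sides are at most $G'(i,l')+G'(i',l)$.

Next, fix $i,j$ and let $\psi(l):=G'(i,l)+H(l,j)$. If $j^*$ attains $G'(i,l_0)$, then
$$\psi(l)\ge D(i,j^*)+H(l,j)-H(l,j^*)\qquad\text{for all }l,$$
with equality at $l_0$. The right-hand side is monotone in $l$, because $H$ is Monge. Hence $\psi$ cannot take values below $\psi(l_0)$ on both sides of $l_0$. As this holds for every $l_0$, no strict increase of $\psi$ is followed later by a strict decrease.

For $1\le k\le m$, put
$$\xi_k(i):=G'(i,k)-G'(i,k-1),\qquad \eta_k(j):=H(k-1,j)-H(k,j).$$
Then $\psi(k)-\psi(k-1)=\xi_k(i)-\eta_k(j)$. Since $\psi$ is first nonincreasing and then nondecreasing, with minimum $D(i,j)$,
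$$\psi(l)-D(i,j)=\sum_{k=1}^m\Big([l\ge k]\big(\xi_k(i)-\eta_k(j)\big)_++[l<k]\big(\eta_k(j)-\xi_k(i)\big)_+\Big).$$
The $k$th term is the integral over $\tau\in\mathbb R$ of
$$[l\ge k,\ \eta_k(j)<\tau<\xi_k(i)]+[l<k,\ \xi_k(i)<\tau<\eta_k(j)]. \tag{8}$$

By the Monge property, $\xi_k$ is nonincreasing and $\eta_k$ is nondecreasing. Suppose that $\tau$ is not a value of either function. Then there are half-integers $\alpha,\beta\in[-\frac12,m+\frac12]$ such that $\xi_k(i)>\tau$ exactly when $i<\alpha$, and $\eta_k(j)<\tau$ exactly when $j<\beta$. So (8) equals $\kappa_q$ with $q=(\alpha,\,m-k+\frac12,\,\beta)$.

As (8) is piecewise constant in $\tau$ and vanishes for large $|\tau|$, its integral is a finite nonnegative combination of such functions. □

There are about $m^3$ functions $\kappa_q$. To generate them from a smaller family, we fold the grid along the direction $\mathbf 1$, once for each dyadic scale. This is similar in spirit to the reflection constructions of [9], with translations in place of reflections.

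Let $N$ be the smallest power of two with $N>m$, so that $N\le 2m$, and let $\Gamma:=\{0,\dots,N-1\}^3$. For a power of two $h$, we use the following terms.

- An *$h$-cube* is a set $hv+\{0,\dots,h-1\}^3$ with $v\in\mathbb Z^3$. Its *box* is $hv+[-\frac12,h-\frac12]^3$.
- An *$h$-segment* consists of $h$ points of an $h$-cube that agree in two coordinates.
- An *$h$-comb* is the union of the translates of an $h$-segment by all integer multiples of $8h\mathbf 1$.

Let $\mathcal B$ consist of the indicator functions of the $h$-combs that meet $\Gamma$, for $h=1,2,4,\dots,N/2$.

**Proposition 12.** *For every $q\in(\mathbb Z+\frac12)^3$ in the box of $\Gamma$, the function $\kappa_q$ is, on $\Gamma$, a nonnegative combination of $\mathcal B$.*

*Proof.* Call a function on $\mathbb Z^3$ *$h$-simple* if it has period $8h\mathbf 1$ and, on each $h$-cube, is a sum of nonnegative functions of at most two coordinates each. Such a function is a nonnegative combination of indicators of $h$-combs. To see this, decompose it into segments on one cube from each class modulo $8h\mathbf 1$, and extend periodically.

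Let $Z_h$ be the union of the $h$-cubes whose boxes meet the line $q+\mathbb R\mathbf 1$. This set is invariant under translation by $h\mathbf 1$, and $Z_h\subseteq Z_{2h}$. Define
$$\chi_h(y):=[y\in Z_h]\prod_{k\in\mathbb Z}\kappa_{q+4kh\mathbf 1}(y). \tag{9}$$

Suppose that the box of an $h$-cube contains $q+\tau\mathbf 1$. For $y$ in this cube, all entries of $y-q$ lie in $[\tau-h,\tau+h]$. The $k$th factor in (9) is then identically 1 on the cube, unless $4kh$ lies in this interval. Thus, on each $h$-cube in $Z_h$, at most one factor is not identically 1.

For the $N$-cube $\Gamma$ we may take $\tau=0$, which shows that $\chi_N=\kappa_q$ on $\Gamma$. Therefore
$$\kappa_q=\chi_1+\sum_{h=1,2,4,\dots,N/2}(\chi_{2h}-\chi_h)\qquad\text{on }\Gamma.$$

The function $\chi_1$ is 1-simple. It remains to show that $\chi_{2h}-\chi_h$ is $h$-simple. It has period $8h\mathbf 1$, and for an $h$-cube $Q$ there are three cases.

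- If $Q$ lies outside $Z_{2h}$, the difference vanishes on $Q$.
- If $Q\subseteq Z_{2h}\setminus Z_h$, the difference equals $\chi_{2h}$ on $Q$. So it is either 1 or $\kappa_{q'}$ for some $q'$ on the line. The box of $Q$ does not contain $q'$, so one entry of $y-q'$ has constant sign on $Q$. Then $\kappa_{q'}$ depends on $Q$ only on the other two coordinates.
- If $Q\subseteq Z_h$, note that the factors of $\chi_{2h}$ are the factors of $\chi_h$ with even $k$. So the difference on $Q$ is either 0 or $1-\kappa_{q'}$ for some $q'$. When three signs are not all equal, exactly two pairs of them differ. Hence
$$1-\kappa_{q'}(y)=\frac12\sum_{1\le a<b\le3}\big[(y_a-q'_a)(y_b-q'_b)<0\big],$$
which has the required form. □

*Proof of Theorem 10.* Modulo $8h\mathbf 1$, every $h$-cube in $\Gamma$ is equivalent to one in $\Gamma$ whose vector $v$ has an entry smaller than 8. There are at most $24(N/h)^2$ such cubes, and each contains at most $3h^2$ segments. Summing over the scales gives
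$$|\mathcal B|\le72N^2\log_2N\le288\,m^2\log_2(2m).$$

An $(N/2)$-comb meets $\Gamma$ in at most one segment. So every nonnegative function of two coordinates is, on $\Gamma$, a nonnegative combination of $\mathcal B$. The theorem now follows from Propositions 11 and 12. □

## 5 The upper bound

By Proposition 4(ii), Theorem 2 follows from the next statement, applied with $2m$ rows and $n+1$ columns in the strict case.

**Theorem 13.** *Let $m\ge2$, and let $\mathcal B$ be as in Theorem 10. Then*
$$\operatorname{xc}(W^u_{m,n})\le2n\lceil\log_2(u+1)\rceil\,|\mathcal B|.$$
*If $u\ge2m-1$, then $\operatorname{xc}(W^u_{m,n})\le4n|\mathcal B|$.*

Fix $c\in\mathbb R^{m\times n}$. A *state* is a tuple $(t,v,i,j)$ with $1\le t\le n$, $1\le v\le u+1$ and $0\le i\le j\le m$. A matrix is *admissible* for this state if:

- it occupies rows $i+1,\dots,j$ and columns $t,\dots,n$;
- its entries lie in $\{0,\dots,u\}$, and those of its first column are smaller than $v$;
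- its rows are in weak lexicographic order.

Let $f^t_v(i,j)$ be the least cost of an admissible matrix with respect to $c$. Then $f^t_v(i,i)=0$ and $f^t_1=f^{t+1}_{u+1}$, where $f^{n+1}_{u+1}:=0$. The minimum of $c\cdot x$ over $W^u_{m,n}$ is $\mu:=f^1_{u+1}(0,m)$.

For all $l,j\in I$, put $\sigma^t(l,j):=\sum_{h\le j}c^t_h-\sum_{h\le l}c^t_h$. If $v=v'+v''$ with $v',v''\ge1$, then
$$f^t_v(i,j)=\min_{i\le l\le j}\big\{f^t_{v'}(i,l)+f^t_{v''}(l,j)+v'\sigma^t(l,j)\big\}. \tag{10}$$
Indeed, the rows with first entry below $v'$ are rows $i+1,\dots,l$ for some $l$. Subtract $v'$ from the first entry of every other row. This splits an admissible matrix into admissible matrices for $(t,v',i,l)$ and $(t,v'',l,j)$, and every such pair arises in this way.

For $i\le l\le j$, let $\varepsilon^t_{v',v''}(i,l,j)$ be the expression in braces in (10) minus $f^t_v(i,j)$.

**Proposition 14.** *(i) Each $\varepsilon^t_{v',v''}$ is, on its domain, a nonnegative combination of $\mathcal B$. (ii) For fixed $t,i,j$, the value $f^t_v(i,j)$ is an affine function of $v$ for $m\le v\le u+1$.*

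*Proof.* For (i), we extend each $f^t_v$ to a Monge matrix on $I\times I$. For a large number $\Lambda$, set $\tilde f^{n+1}_{u+1}(i,j):=\Lambda(i-j)_+$, which is Monge. Define recursively
$$\tilde f^t_1:=\tilde f^{t+1}_{u+1},\qquad \tilde f^t_v:=\tilde f^t_1\otimes(\tilde f^t_{v-1}+\sigma^t)\quad\text{for }v\ge2.$$
Adding a multiple of $\sigma^t$ preserves the Monge property, so all these matrices are Monge.

We claim that for all large $\Lambda$, the entry $\tilde f^t_v(i,j)$ equals $f^t_v(i,j)$ if $i\le j$, and is at least $\Lambda$ minus a constant independent of $\Lambda$ if $i>j$. This follows by induction. In a product, a term with $i>l$ or $l>j$ is at least $\Lambda$ minus a constant. If $i>j$, every term is of this kind. If $i\le j$, the other terms are those of (10), and one of them attains the minimum.

By the same argument, $\tilde f^t_{v'}\otimes(\tilde f^t_{v''}+v'\sigma^t)$ agrees with $f^t_{v'+v''}$ for $i\le j$. So $\varepsilon^t_{v',v''}$ is a restriction of the slack of two Monge matrices, and Theorem 10 applies.

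For (ii), it suffices to show that, for $v>m$,
$$f^t_v(i,j)=f^t_{v-1}(i,j)+\min_{i\le l\le j}\sigma^t(l,j).$$
Adding 1 to the first entries of rows $l+1,\dots,j$ turns a matrix admissible for $v-1$ into one admissible for $v$. Conversely, a matrix admissible for $v>m$ misses some value below $v$ in its first column. Subtracting 1 from all larger first-column entries shows that it arises in this way. □

*Proof of Theorem 13.* Let $x$ be a vertex of $\operatorname{conv}(W^u_{m,n})$. We decompose $x$ recursively, starting from the state $(1,u+1,0,m)$. Given an admissible matrix for $(t,v,i,j)$, proceed as follows.

- If $i=j$, stop.
- Otherwise, if $v=1$, delete the first column. Stop if $t=n$, and continue with $(t+1,u+1,i,j)$ if $t<n$.
- Otherwise, choose $v',v''\ge1$ with sum $v$ and split the matrix as in (10). Record the *step* $(t,v',v'',i,l,j)$ and continue with both parts.

The choices of $(v',v'')$, specified below, depend on $x$ but not on $c$.

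At each step, the amount by which the current matrix exceeds the optimal cost of its state equals $\varepsilon^t_{v',v''}(i,l,j)$ plus the corresponding amounts for the two parts. Hence
$$c\cdot x-\mu=\sum_{\text{steps of }x}\varepsilon^t_{v',v''}(i,l,j). \tag{11}$$

*Arbitrary $u$.* Always choose $(v',v'')=(\lfloor v/2\rfloor,\lceil v/2\rceil)$. After $k$ halvings, $v$ is $(u+1)/2^k$ rounded up or down. So at most $2\lceil\log_2(u+1)\rceil$ pairs $(v',v'')$ occur.

For each column $t$, each such pair and each $\beta\in\mathcal B$, consider the function that assigns to $x$ the sum of $\beta(i,l,j)$ over its steps with these values of $t,v',v''$. These functions are nonnegative and do not depend on $c$. By (11) and Proposition 14(i), $c\cdot x-\mu$ is a nonnegative combination of them. The factorization theorem, applied to the vertex set, gives the first bound.

*The case $u\ge2m-1$.* Choose $(v',v'')=(1,v-1)$ if 0 occurs in the first column of the current matrix, and $(v-1,1)$ otherwise.

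By Proposition 5, whenever we start a new column, the current matrix is a vertex and the missing values in its first column form an interval. Both kinds of step preserve the interval property. This property implies that $0$ or $v-1$ occurs in a nonempty first column, so every step splits off at least one row. Starting from $v=u+1\ge2m$, the rows are therefore exhausted within $m$ steps, and each step has $v\ge m+1$.

For such $v$, write $v=\lambda_v(m+1)+(1-\lambda_v)(u+1)$ with $\lambda_v\in[0,1]$. Proposition 14(ii) gives
$$\varepsilon^t_{1,v-1}=\lambda_v\varepsilon^t_{1,m}+(1-\lambda_v)\varepsilon^t_{1,u},\qquad \varepsilon^t_{v-1,1}=\lambda_v\varepsilon^t_{m,1}+(1-\lambda_v)\varepsilon^t_{u,1}.$$
After this substitution, (11) involves only four functions $\varepsilon^t_{v',v''}$ per column, with nonnegative weights that do not depend on $c$. Define the functions of $x$ as before, now counting each step with its weight $\lambda_v$ or $1-\lambda_v$. There are $4n|\mathcal B|$ of them, and the second bound follows. □

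## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica **2** (1987), 195–208.

[2] G. Angulo, *Matrices with lexicographically-ordered rows*, manuscript, September 2018.

[3] M. Barbato, R. Grappe, M. Lacroix, and C. Pira, *Lexicographical polytopes*, Discret. Appl. Math. **240** (2018), 3–7.

[4] Y. Faenza and V. Kaibel, *Extended formulations for packing and partitioning orbitopes*, Math. of Oper. Res. **34** (2009), no. 3, 686–697.

[5] S. Fiorini, V. Kaibel, K. Pashkovich, and D.O. Theis, *Combinatorial bounds on nonnegative rank and extended formulations*, Discret. Math. **313** (2013), 67–83. arXiv:1111.0444.

[6] M. Friesen, A. Hamed, T. Lee, and D.O. Theis, *Fooling-sets and rank*, arXiv:1208.2920.

[7] A. Gupte, *Convex hulls of superincreasing knapsacks and lexicographic orderings*, Discret. Appl. Math. **201** (2016), 150–163.

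[8] V. Kaibel and A. Loos, *Branched polyhedral systems*, Integer Programming and Combinatorial Optimization, Springer, 2010, pp. 177–190.

[9] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, Integer Programming and Combinatorial Optimization, Springer, 2011, pp. 287–300.

[10] V. Kaibel and M.E. Pfetsch, *Packing and partitioning orbitopes*, Math. Program. **114** (2008), no. 1, 1–36.

[11] J. Lee, *All-different polytopes*, J. of Comb. Optim. **6** (2002), no. 3, 335–352.

[12] A. Loos, *Describing Orbitopes by Linear Inequalities and Projection Based Tools*, Ph.D. thesis, 2011.

[13] R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), no. 1, 127–138.

[14] N. Pflueger, *An extended Demazure product on integer permutations via min-plus matrix multiplication*, preprint, 2022.

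[15] A. Tiskin, *Fast distance multiplication of unit-Monge matrices*, Algorithmica **71** (2015), 859–888.

[16] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), no. 3, 441–466.
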